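# Showdown Accounting for Safe Depth-Limited Opponent Exploitation

Claude

*Autonomous unpublished manuscript*

## Abstract

An opponent in poker decides which of its hands are seen, and a safety floor may forbid the probes that would expose the rest. We ask how much this costs in winnings. Fix a known two-player zero-sum game with losses in $[0,1]$, and a cut through its tree that meets $d$ information sets. The benchmark is the best fixed floor-safe plan for the opponent's true play before the cut and its worst-case play afterward.

Suppose the opponent's hand is independent of the other cards and must be shown to collect at showdown. We give a floor-safe learner whose expected regret to this benchmark is at most $4\sqrt{dT}$ over $T$ hands. It uses no reveal probes, allows adaptive opponents and zero slack, and its bound does not depend on the game below the cut. Over such games, the rate is optimal even if every hand is shown.

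For arbitrary deals, we introduce the *blocker premium* $\beta$, the most by which a hand stripped of its showdown value can outperform an intact hand. With relative safe reveal capacity $\kappa$, the worst-case minimax regret is
$$\Theta\Big(\sqrt{dT}+\min\big\{\beta T,\ (\beta^2dT^2/\kappa)^{1/3}\big\}\Big)$$
for $\beta\le1/4$, large $d$, and $d\le T\le e^{d/160}$. The upper bound holds at every horizon.

## 1 Introduction

Showdown records are a sample chosen by the opponent. Guo (2026) shows that normalizing them misestimates private ranges, and that floor-safe probes can repair the estimate. Under local regularity conditions, the hands required grow inversely with *safe observation capacity*, the largest reach that a safe plan can give the target.

That result prices knowledge of a range. A player ultimately wants the winnings that the knowledge would bring, and their price could be lower. In a small game it is lower: a bandit learner can optimize observed payoffs and ignore the cards. Its guarantees, however, grow with the whole game tree.

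Large games are therefore where censoring matters. An opponent's opening ranges have few parameters, while its later play has too many to learn. That later play also determines which opening hands are shown. Can an agent profit from the early ranges without learning the later play and without forcing showdowns?

We prove that it can when the opponent's hand is independent of the other cards. To earn more than a hand that can never win a showdown, the opponent must show its cards. We divide these excess earnings among the hands shown, so that in expectation no hand is credited with more than it could have earned at its true frequency. The credits define a surrogate range that lies below the true range and still accounts for the agent's entire loss. Learning against the surrogate is enough, even when the true range is unidentifiable.

Correlated cards let a hand earn money without being shown, by blocking the agent's calling hands. We measure this effect by one parameter. In the resulting minimax rate, capacity enters only through the term that contains it.

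**Contributions.** All regret bounds are in expectation and refer to the depth-limited benchmark of §3.4.

- We decompose best-response values into a baseline and an observable showdown credit, in every perfect-recall game (Lemma 1).
- For independent deals, we obtain regret $4\sqrt{dT}$ under any floor, without probes. If hands are also ranked, their number enters only logarithmically (Thms. 1–2 and Cor. 1).
- For arbitrary deals, we bound regret by blocker premium and capacity. Worst-case lower bounds match for horizons up to exponential in $d$ (Thms. 3–4 and Cor. 2).
- We give a game in which hiding the winning hands raises the number of hands needed from linear to exponential in $d$ (Cor. 3).

## 2 Related Work

**Safe exploitation under censoring.** McCracken and Bowling (2004), Johanson, Zinkevich, and Bowling (2007), and Ganzfried and Sandholm (2015) develop exploitation under worst-case guarantees. Li and Huang (2026) certify the risk of each deployed response. Davis, Waugh, and Bowling (2019) obtain unbiased range constraints from a non-folding probe.

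The closest work is Guo (2026), from which we take the floor, controlled reach, capacity, and public twins. Its Theorem 7 approaches the robust value of exactly known realization weights, using a stationary opponent and reveal data. We compete with that value when the known weights are those before the cut. We produce no confidence set, so its estimation lower bound (Theorem 6) does not apply.

**Regret and depth limits.** With trajectory feedback, optimal regret against the full best response grows as the square root of the learner's number of sequences, up to depth and logarithmic factors (Bai et al. 2022; Fiegel et al. 2023). Müller et al. (2025) combine sublinear regret with constant total risk for fully mixed blueprints. Our benchmark is weaker, and our bound counts only information sets at the cut.

Summarizing a continuation by counterfactual best-response values follows Burch, Johanson, and Bowling (2014); see also Brown, Sandholm, and Amos (2018). Milec, Kubíček, and Lisý (2021) compute depth-limited responses to a given opponent model. We learn such a response from censored play.

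**Learning from selected feedback.** Lee et al. (2023) assume that hidden states are always revealed in hindsight. Here the adversary selects what is revealed. Kosoy (2024) studies regret to a worst-case value under a fixed unknown set of outcome laws.

After Lemma 1, our optimization tools are standard: square-root regularization for semi-bandits (Audibert, Bubeck, and Lugosi 2014), the design argument of Kiefer and Wolfowitz (1960), and forced exploration (Cesa-Bianchi, Lugosi, and Stoltz 2006). Lemma 1 is a Riesz-type decomposition. Its top-down division of slack resembles gift splitting in subgame solving (Brown and Sandholm 2017).

## 3 Preliminaries and Problem Setup

### 3.1 Sequence Form, Floor, and Cut

Consider a finite two-player zero-sum extensive-form game with perfect recall. At terminal $z$ the agent loses $\ell(z)\in[0,1]$. Let $c(z)$ be the chance weight, and let $x\in\mathcal X$ and $y\in\mathcal Y$ be the realization plans of agent and opponent (von Stengel 1996). The expected loss is
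$$L(x,y)=\sum_z c(z)x(z)y(z)\ell(z).$$
Given a blueprint with worst-case loss $\ell_{\rm ref}$ and a slack $\rho\ge0$, the *floor-safe* plans form the polytope
$$\mathcal S=\{x\in\mathcal X:\ \max_yL(x,y)\le\ell_{\rm ref}+\rho\}.$$

A *cut* is a checkpoint that every play passes exactly once, such as the end of the first betting round. Formally, it is a one-action move of the agent followed by a one-action move of the opponent, with information sets $J\in\mathcal J$ and $I\in\mathcal I$ that contain only checkpoint nodes. A hand that ends early passes the checkpoint just before settlement. Public histories $H$ partition the checkpoints, and each $I$ and $J$ lies within one $H$. Put
$$d=|\mathcal I|+|\mathcal J|.$$
We call the weights $(y(I))_{I\in\mathcal I}$ the opponent's *range*.

Let $c(I,J)$ be the total chance weight of the checkpoints labeled $(I,J)$. Define the controlled reach $\omega_x(I)=\sum_Jc(I,J)x(J)$, using the same formula for any vector indexed by $\mathcal J$. Likewise put $\pi_y(J)=\sum_Ic(I,J)y(I)$. For all plans,
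$$\sum_Iy(I)\,\omega_x(I)=\sum_J\pi_y(J)\,x(J)=1.\tag{1}$$

Fix $x$ and an opponent continuation $y(\cdot\mid I)$ below $I$. For a function $f$ on terminals, write
$$\langle f\rangle_I=\sum_{z\text{ below }I}c(z)x(z)y(z\mid I)f(z),\qquad B_I(f)=\max_{y(\cdot\mid I)}\langle f\rangle_I .$$
The expectation of $f(z)\mathbf 1\{I\text{ is reached}\}$ is then $y(I)\langle f\rangle_I$.

### 3.2 Observation Protocol

**Assumptions.** The upper bounds use two conditions.

**(A1) Known game.** The agent knows the game, including its chance probabilities.

**(A2) Show to collect.** There is a known *dead loss* $\ell^0$ with $0\le\ell^0\le\ell$. Whenever $\ell(z)>\ell^0(z)$, the agent is told the difference and the opponent's sequence leading to $z$.

In poker, $\ell^0$ is the loss that would result if the opponent forfeited every showdown. Then (A2) is the rule that a player must table its hand to take any part of the pot at showdown. Folded hands, uncalled bets, and mucked losers may all stay hidden. Any protocol satisfies (A2) with $\ell^0=\ell$, at the price of a larger premium below.

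A game is *poker-like* if private hands are dealt at the start, all later moves are public, and legal moves and $\ell^0$ depend only on the public history. Then $I=(H,t)$, where $t$ is the opponent's hand. The deal is *independent* if $t$ is independent of the agent's hand and does not affect later chance probabilities. Betting rules, public cards, and showdown payoffs are otherwise unrestricted.

**Example 1 (running example).** Count losses in chips. Both players have put in one chip, and the agent bets one more. The opponent holds a draw that wins with probability $1/2$. Folding earns it $-1$, and calling earns $\pm2$. The hand is worth $0$, and it would be worth $-1$ if it could never win a showdown.

### 3.3 Blocker Premium and Reveal Capacity

Let $V_x(I)=B_I(\ell)$ and $V^0_x(I)=B_I(\ell^0)$ be the *live* and *dead* best-response values. At each public history put
$$\overline v^{\,0}_x(H)=\max_I\frac{V^0_x(I)}{\omega_x(I)},\qquad \underline v_x(H)=\min_I\frac{V_x(I)}{\omega_x(I)}.$$
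Both range over the $I$ in $H$ with $\omega_x(I)>0$, and both are zero if there is none.

**Definition 1 (Blocker premium).** The premium of $x$ is
$$\beta_x=\max_H\big[\overline v^{\,0}_x(H)-\underline v_x(H)\big]_+.$$
A history is *open* if its term is positive for some $x\in\mathcal S$.

Two best-response passes compute $\beta_x$. It vanishes exactly when, at each history, every live hand is worth at least as much as every dead hand.

**Proposition 1 (Zero premium).** *In a poker-like game with an independent deal, $\beta_x=0$ for every plan and every cut.*

*Proof.* After division by the prior of $t$, neither $\omega_x(H,t)$ nor the maximization defining $V_x^0(H,t)$ depends on $t$. All dead values at $H$ therefore agree. Each live value is at least this common value, because $\ell\ge\ell^0$. ∎

**Definition 2 (Relative reveal capacity).** A rate $\kappa\in(0,1]$ is *attainable* if every $x\in\mathcal S$ has a probe $p\in\mathcal X$ and a filler $q\in\mathcal X$ such that:

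1. $\kappa p+(1-\kappa)q\in\mathcal S$;
2. $p(J)=x(J)$ for all $J\in\mathcal J$;
3. under $p$, against any opponent, the agent learns $I$ whenever an open history is reached.

The rate $0$ always counts as attainable.

This is a version of Guo's reveal capacity, taken jointly over targets and relative to their safe reach. For example, suppose the cut lies between betting rounds, players fold only to bets, and showdowns expose both hands. Checking and calling after the cut is then a probe, and the blueprint as filler attains $\kappa=\min\{\rho,1\}$.

### 3.4 Problem Statement

The *depth-limited loss* of $x$ against $y$ is
$$\bar L(x,y)=\sum_Iy(I)V_x(I)=\max\{L(x,y'):\ y'(I)=y(I)\text{ for all }I\in\mathcal I\}.$$
On hand $n$, a *floor-safe learner* deploys a plan $\tilde x_n\in\mathcal S$. The opponent chooses $y_n$ knowing the past and $\tilde x_n$, but not the agent's private randomization on that hand. Regret to a fixed $x\in\mathcal S$ is
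$$R_T(x)=\mathbb E\sum_{n=1}^T\big[L(\tilde x_n,y_n)-\bar L(x,y_n)\big].$$
If the range is stationary, the best comparator is the safe robust response of an agent who knows that range exactly. If the cut is at the end of the game, then $\bar L=L$ and $R_T$ is ordinary regret within $\mathcal S$.

| Bound on $R_T(x)$ | Conditions beyond (A1)–(A2) | Probes |
|---|---|---|
| $4\sqrt{dT}+\beta_xT$ | None (Thm. 1) | No |
| $4\sqrt{dT}$ | Poker-like, independent deal (Cor. 1) | No |
| $2\sqrt{hT\log(2h(K+1))}$ | Also $K$ ranked hands and $h$ histories (Thm. 2) | No |
| $6\sqrt{dT}+5(\beta^2dT^2/\kappa)^{1/3}$ | $\beta_x\le\beta$, and $\kappa>0$ attainable (Thm. 3) | Yes |

*Table 1: Upper bounds and what each requires.*

## 4 Theory

We first make the opponent's excess winnings observable, then derive the regret bounds and show that they are tight. Section 5 gives the learner, and Appendix A gives complete proofs.

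### 4.1 Excess Winnings Can Be Charged to Shown Hands

A natural approach is to credit each shown hand with the pot it wins, $\ell-\ell^0$. This overcounts. In Example 1 the mean credit is $2$, although the hand is worth only $1$ more than a dead hand. The opponent paid for its draw, and part of that payment was made on hands it never showed. The following lemma charges such payments to the shown hands, at every depth at once.

**Lemma 1 (Showdown ledger).** *Fix $x\in\mathcal X$, $I\in\mathcal I$, and a baseline $b\ge V^0_x(I)$. There are numbers $\theta_\sigma\in[0,1]$, indexed by the opponent's sequences below $I$, such that the credit*
$$\zeta(z)=\theta_{\sigma(z)}\big(\ell(z)-\ell^0(z)\big)$$
*satisfies, for every opponent continuation,*
$$\langle\ell-\zeta\rangle_I\le b,\qquad \langle\zeta\rangle_I\le[V_x(I)-b]_+.\tag{2}$$
*Here $\sigma(z)$ is the opponent's sequence leading to $z$.*

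*Proof sketch.* Pass the baseline down the opponent's decision tree. Copy it to every action at a decision. After an action, divide it among the successors so that each share lies the same fraction of the way from live value to dead value (App. A.1). ∎

By (A2), the agent can evaluate $\zeta$ on every hand, and it knows $I$ whenever $\zeta>0$. Also $0\le\zeta\le1$, regardless of depth. In Example 1, with $b=-1$, a completed draw is credited $2$ rather than $4$.

### 4.2 Winning Hands Suffice without Blockers

**Theorem 1 (Exploitation without probes).** *Assume (A1)–(A2). For every cut, slack $\rho\ge0$, and horizon $T$, there is a floor-safe learner such that, against every adaptive opponent,*
$$R_T(x)\le4\sqrt{dT}+\beta_xT\qquad\text{for all }x\in\mathcal S.$$
*The learner uses only its own information sets and the reports in (A2).*

*Proof sketch.* Cover each live value by a baseline $b(I)$ and an excess $D(I)\ge0$. Choose a baseline whose mean can be estimated from the agent's own view. Lemma 1 then gives a surrogate range
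$$\tilde y(I)=y(I)\,\frac{\langle\zeta\rangle_I}{D(I)}\le y(I).$$
It has the observable unbiased estimator $\zeta\,\mathbf 1\{I\}/D(I)$. Weighting excesses by $\tilde y$ gives a linear loss that is at least the learner's actual loss. Since $\tilde y\le y$, it is at most the comparator's depth-limited loss, up to $\beta_x$. A semi-bandit analysis finishes the proof (App. A.3). ∎

Proposition 1 gives the main consequence.

**Corollary 1 (Independent deals).** *In a poker-like game with an independent deal satisfying (A1)–(A2), $R_T(x)\le4\sqrt{dT}$ for every $x\in\mathcal S$. If the range is that of a fixed $y^\star$ and $T\ge16d/\varepsilon^2$, expected loss per hand is at most $\min_{x\in\mathcal S}\bar L(x,y^\star)+\varepsilon$, whatever the opponent does after the cut.*

This holds even when no safe plan can force a reveal. With card removal, the same bound holds against each comparator whose premium is zero.

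Call an independent deal *ranked at the cut* if, at each $H$, the opponent's hands can be ordered so that $\ell$ is nondecreasing in $t$ for every agent hand and public continuation. River games with independent hands have this property.

**Theorem 2 (Ranked hands).** *Assume (A1)–(A2) in a poker-like game whose deal is independent and ranked at the cut. With $K$ opponent hands and $h$ public histories at the cut, there is a floor-safe learner that uses no probes and, against every adaptive opponent, satisfies*
$$R_T(x)\le2\sqrt{hT\log\big(2h(K+1)\big)}\qquad\text{for all }x\in\mathcal S.$$

### 4.3 Capacity Prices the Blocker Premium

When the premium is positive, probes need to estimate only a residual of size $\beta$. The ledger handles the rest of the value.

**Theorem 3 (Probing the residual).** *Assume (A1)–(A2), let $\beta>0$, and let $\kappa>0$ be attainable. There is a floor-safe learner such that, against every adaptive opponent,*
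$$R_T(x)\le6\sqrt{dT}+5\big(\beta^2dT^2/\kappa\big)^{1/3}\qquad\text{for all }x\in\mathcal S\text{ with }\beta_x\le\beta.$$

### 4.4 The Rates Are Tight in the Worst Case

In the lower bounds, the learner also sees all public moves and its own loss. A term divided by $\kappa=0$ is read as $+\infty$.

**Theorem 4 (Lower bounds).** *Let $m\ge32$. In each case below there is a poker-like game satisfying (A1)–(A2), with $d=4m+4$ and $\rho=0$, in which every floor-safe learner has the stated regret for some stationary opponent and some $x\in\mathcal S$.*

*(i) The deal is independent, every hand is shown after play, and for $T\ge m$,*
$$R_T(x)\ge2^{-10}\sqrt{mT}.$$

*(ii) Given $\beta\in(0,1/4]$ and $\kappa\in[0,1]$, every safe plan has premium at most $\beta$, the rate $\kappa$ is attainable, and for $T\le e^{m/32}$,*
$$R_T(x)\ge2^{-11}\min\big\{\beta T,\ (\beta^2mT^2/\kappa)^{1/3}\big\}.$$

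*Proof sketch.* Use $2^m$ ranges with equal public frequencies, each requiring a different response. In (ii), the opponent adjusts its folds so that all poorly aligned responses produce the same observations. The agent must then guess among exponentially many responses or pay for probes (App. A.5). ∎

**Corollary 2 (Minimax rate).** *Let $\beta\in[0,1/4]$, $\kappa\in[0,1]$, and $132\le d\le T\le e^{d/160}$. Consider all instances satisfying (A1)–(A2) with at most $d$ information sets at the cut, premium at most $\beta$ on $\mathcal S$, and $\kappa$ attainable. Their worst-case minimax regret is, up to universal constants,*
$$\sqrt{dT}+\min\big\{\beta T,\ (\beta^2dT^2/\kappa)^{1/3}\big\}.$$

*Proof.* For the upper bound, use the better of Theorems 1 and 3. For the lower bound, apply Theorem 4 with $m=\lfloor d/4\rfloor-1\ge d/5$. ∎

The shown hands are essential to Corollary 1.

**Corollary 3 (Payoffs alone do not suffice).** *For each $m\ge32$ there is an independent-deal game with $d=4m+4$ and $\rho=0$ whose minimax regret is at most $4\sqrt{dT}$ when the opponent must show to collect. If only public moves and losses are observed, its minimax regret is at least $2^{-13}T$ for all $T\le e^{m/32}$.*

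## 5 Ledger Response

The learner optimizes over upper bounds on the opponent's best-response values, and it plays a safe plan that enforces the chosen bounds. Its parameters are a step size $\eta$, a probe fraction $\gamma$, and a residual scale $\beta$. Theorem 1 uses $\gamma=\beta=0$.

### 5.1 Choose, Play, and Account

**Feasible accounts.** Let $\mathcal K$ contain the vectors $u=(g,D,E)$ for which some *witness* $x\in\mathcal S$ satisfies
$$0\le g(J)\le x(J),\qquad 0\le D(I)\le\omega_x(I),\qquad 0\le E(I)\le\omega_x(I),$$
$$b(I):=\omega_g(I)+\beta E(I)\ge V^0_x(I),\qquad b(I)+D(I)\ge V_x(I).\tag{3}$$
The residual $E(I)$ is present only when $\beta>0$ and $I$ lies in an open history. We delete coordinates whose upper bound vanishes on all of $\mathcal S$. Absent coordinates are read as zero.

Both best-response values are maxima of finitely many linear functions of $x$, so $\mathcal K$ is a polytope.

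**Balancing.** Let $x^\circ$ maximize $\sum_J\log x(J)+\sum_I\log\omega_x(I)$ over $\mathcal S$, summing over the retained indices. First-order optimality gives
$$\sum_J\frac{x(J)}{x^\circ(J)}+\sum_I\frac{\omega_x(I)}{\omega_{x^\circ}(I)}\le d\qquad(x\in\mathcal S).\tag{4}$$
The vector $\alpha=(x^\circ,\omega_{x^\circ},\omega_{x^\circ})$ is a strictly positive point of $\mathcal K$. Put $\Psi(u)=-2\sum_k\sqrt{u_k/\alpha_k}$.

**Algorithm 1: Hand $n$ of Ledger Response.**

1. **Choose.** Let $u_n=(g_n,D_n,E_n)$ minimize $\eta\sum_{i<n}\hat e_i\cdot u+\Psi(u)$ over $\mathcal K$, with witness $x_n$. Obtain $\zeta_n$ from Lemma 1, using $x_n$ and the baselines $b_n(I)$.
2. **Play.** Privately select $x_n$ with probability $1-\gamma$, its probe with probability $\gamma\kappa$, and its filler otherwise.
3. **Account.** Start with $\hat e_n=0$. If $x_n$ was played, set the $g(J)$ entry to $1/x_n(J)$ for the reached $J$. If also $\zeta_n(z)>0$, set the $D(I)$ entry to $\zeta_n(z)/D_n(I)$ for the shown $I$.
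4. **Record a probe.** If the probe was played and reached an open history, set the $E(I)$ entry to $(1-\gamma)\beta/(\gamma\kappa\,\omega_{x_n}(I))$ for the shown $I$.

The deployed mixture lies in $\mathcal S$ by convexity. Step 1 is a convex program of size polynomial in the game tree, so computation still depends on the game below the cut.

## 6 Discussion and Conclusion

With an independent deal and the show-to-collect rule, an agent can earn the robust value of a hidden range at the worst-case rate available when all hands are shown. Safe observation capacity enters the minimax regret only through the blocker premium.

The benchmark credits only mistakes made before the cut. The guarantees hold in expectation against a fixed comparator and do not certify future winnings. The lower-bound games are constructed for the purpose, and we have not measured the premium in hold'em. For $\beta>0$, we leave open the optimal rate at horizons beyond $e^{d/160}$.

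## Appendix A: Proofs

Section A.1 constructs the ledger, and A.2 records an online-learning inequality. Section A.3 proves Theorems 1 and 3, and A.4 proves Theorem 2. Section A.5 proves Theorem 4 and Corollary 3.

### A.1 The Showdown Ledger

**Proof of Lemma 1.** By perfect recall, the opponent's information sets $Q$ and sequences $\sigma$ from $I$ onward form a tree. Let $\mathrm{ch}(\sigma)$ be the information sets directly following $\sigma$. Best-response values obey
$$B_Q(f)=\max_aB_{Qa}(f),\qquad B_\sigma(f)=\sum_{z:\,\sigma(z)=\sigma}c(z)x(z)f(z)+\sum_{Q\in\mathrm{ch}(\sigma)}B_Q(f).$$
We prove the following by induction on height. For every node $\nu$ of this tree and every $b\ge B_\nu(\ell^0)$, the coefficients in its subtree can be chosen so that
$$B_\nu(\ell-\zeta)\le b,\qquad B_\nu(\zeta)\le[B_\nu(\ell)-b]_+.$$
The case $\nu=I$ is (2).

*Information sets.* At $Q$, every action satisfies $b\ge B_{Qa}(\ell^0)$. Apply the hypothesis to each $Qa$ with the same $b$. Maximizing over $a$ gives both inequalities.

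*Sequences.* If $b\ge B_\sigma(\ell)$, set all coefficients in the subtree to zero. Otherwise $B_\sigma(\ell^0)\le b<B_\sigma(\ell)$, and we set
$$\theta_\sigma=\theta:=\frac{B_\sigma(\ell)-b}{B_\sigma(\ell)-B_\sigma(\ell^0)}\in(0,1].$$
Apply the hypothesis to each child $Q$ with
$$b_Q=\theta B_Q(\ell^0)+(1-\theta)B_Q(\ell)\ge B_Q(\ell^0).$$
This gives $B_Q(\ell-\zeta)\le b_Q$ and $B_Q(\zeta)\le\theta\,(B_Q(\ell)-B_Q(\ell^0))$. At terminals with $\sigma(z)=\sigma$, we have $\ell-\zeta=\theta\ell^0+(1-\theta)\ell$. Summing over these terminals and the children yields
$$B_\sigma(\ell-\zeta)\le\theta B_\sigma(\ell^0)+(1-\theta)B_\sigma(\ell)=b,$$
$$B_\sigma(\zeta)\le\theta\big(B_\sigma(\ell)-B_\sigma(\ell^0)\big)=B_\sigma(\ell)-b.$$
Sequences without children form the base case. ∎

### A.2 The Regularized Leader

The next bound is standard. We include its proof to fix the weights and constants.

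**Lemma 2.** *Let $\mathcal K$ be a compact convex set of nonnegative vectors containing a strictly positive point. Let $\Psi(u)=\sum_k\psi(u_k/\alpha_k)$, with $\alpha_k>0$ and $\psi(w)$ equal to $-2\sqrt w$ or $w\log w$. Given $\hat e_n\ge0$, let $u_n$ minimize $F_n(u)=\eta\sum_{i<n}\hat e_i\cdot u+\Psi(u)$ on $\mathcal K$. Then $u_n>0$, and every $u\in\mathcal K$ satisfies*
$$\sum_{n=1}^T\hat e_n\cdot(u_n-u)\le\frac{\max_{\mathcal K}\Psi-\min_{\mathcal K}\Psi}{\eta}+\eta\sum_{n=1}^TS_n.$$
*In the two cases, respectively,*
$$S_n=\sum_k\alpha_k^{1/2}u_{n,k}^{3/2}\hat e_{n,k}^2\qquad\text{and}\qquad S_n=\tfrac12\sum_k\alpha_ku_{n,k}\hat e_{n,k}^2 .$$

*Proof.* Both functions have slope $-\infty$ at zero, so $u_n>0$. Let $\Delta$ be the Bregman divergence of $\Psi$. First-order optimality gives $F_n(u')\ge F_n(u_n)+\Delta(u',u_n)$ on $\mathcal K$. Hence
$$\min F_{n+1}\ge\min F_n+\eta\,\hat e_n\cdot u_n-\sup_{u'\ge0}\big[\eta\,\hat e_n\cdot(u_n-u')-\Delta(u',u_n)\big].$$
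The supremum separates by coordinate. Put $w=u_{n,k}/\alpha_k$, $w'=u'_k/\alpha_k$, and $\lambda=\eta\alpha_k\hat e_{n,k}\ge0$.

For the square root, let $r=\sqrt w-\sqrt{w'}$. The divergence is $r^2/\sqrt w$, and $w-w'\le2r\sqrt w$. The coordinate therefore contributes at most $\lambda^2w^{3/2}$. For the entropy, it contributes $w(e^{-\lambda}-1+\lambda)\le w\lambda^2/2$.

In both cases the supremum is at most $\eta^2S_n$. Sum over $n$ and use $\min F_{T+1}\le F_{T+1}(u)$. ∎

### A.3 Regret of Ledger Response

**Proof of Theorems 1 and 3.** Fix a comparator $x\in\mathcal S$. Put $\delta=\beta_x$ for Theorem 1 and $\delta=0$ for Theorem 3.

*Step 1: represent the comparator.* We construct $u\in\mathcal K$ with witness $x$ and
$$b(I)+D(I)\le V_x(I)+\delta\,\omega_x(I).\tag{5}$$

At a history without $E$ coordinates, put $g(J)=\overline v^{\,0}_x(H)\,x(J)$. Then $b(I)=\overline v^{\,0}_x(H)\,\omega_x(I)$, so
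$$V_x^0(I)\le b(I)\le V_x(I)+\delta\,\omega_x(I).$$
For Theorem 3, the upper bound holds because such a history is not open.

At a history with $E$ coordinates, put
$$\mu=[\overline v^{\,0}_x(H)-\beta]_+,\qquad g(J)=\mu\,x(J),\qquad E(I)=[V^0_x(I)-\mu\,\omega_x(I)]_+/\beta.$$
Then $E(I)\le\omega_x(I)$. Since $\beta_x\le\beta$, we have $\mu\le\underline v_x(H)$. Thus $b(I)=\max\{\mu\,\omega_x(I),V_x^0(I)\}$ lies between $V_x^0(I)$ and $V_x(I)$.

In both cases, $D(I)=[V_x(I)-b(I)]_+\le\omega_x(I)$ gives (3) and (5).

*Step 2: reduce to linear losses.* Condition on the past and on $y=y_n$. Define
$$\tilde y(I)=y(I)\langle\zeta_n\rangle_I/D_n(I),$$
with the bracket evaluated under $x_n$. By (2) and (3),
$$0\le\tilde y(I)\le y(I),\qquad L(x_n,y)\le\sum_I\big[y(I)b_n(I)+\tilde y(I)D_n(I)\big].\tag{6}$$
The three blocks of $\hat e_n$ have means $(1-\gamma)\pi_y(J)$, $(1-\gamma)\tilde y(I)$, and $(1-\gamma)\beta y(I)$. Also, $\sum_J\pi_y(J)g'(J)=\sum_Iy(I)\omega_{g'}(I)$ for every $g'$. Every $u'\in\mathcal K$ therefore satisfies
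$$\mathbb E[\hat e_n]\cdot u'=(1-\gamma)\sum_I\big[y(I)b'(I)+\tilde y(I)D'(I)\big].\tag{7}$$

At $u'=u_n$, this is at least $(1-\gamma)L(x_n,y)$. At $u'=u$, it is at most $(1-\gamma)(\bar L(x,y)+\delta)$, by $D\ge0$, (6), (5), and (1). The deployed plan loses at most $(1-\gamma)L(x_n,y)+\gamma$. Since $\bar L\ge0$,
$$R_T(x)\le\mathbb E\sum_n\hat e_n\cdot(u_n-u)+(\gamma+\delta)T.\tag{8}$$

*Step 3: bound the second moments.* Using $\zeta_n^2\le\zeta_n$ and (6), the entries of the three blocks have second moments at most
$$\frac{\pi_y(J)}{x_n(J)},\qquad\frac{y(I)}{D_n(I)},\qquad\frac{\beta^2y(I)}{\gamma\kappa\,\omega_{x_n}(I)}.$$
Put $\Gamma=\beta^2/(\gamma\kappa)$ when probes are used, and $\Gamma=0$ otherwise. Since $g_n\le x_n$ and $D_n,E_n\le\omega_{x_n}$,
$$\mathbb ES_n\le\sum_J\pi_y(J)\sqrt{x^\circ(J)x_n(J)}+(1+\Gamma)\sum_Iy(I)\sqrt{\omega_{x^\circ}(I)\omega_{x_n}(I)}\le2+\Gamma.$$
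The last step is Cauchy–Schwarz with (1).

*Step 4: choose the parameters.* Without probes there are at most $d$ coordinates, and (4) gives $\sum_ku_k/\alpha_k\le d$ on $\mathcal K$. Thus $-2d\le\Psi\le0$. Lemma 2 and (8) give
$$R_T(x)\le2d/\eta+2\eta T+\beta_xT.$$
Taking $\eta=\sqrt{d/T}$ proves Theorem 1.

With probes, the number of coordinates and the sum are both at most $2d$, so $-4d\le\Psi\le0$. Optimizing $\eta$ gives
$$R_T(x)\le4\sqrt{dT(2+\Gamma)}+\gamma T.$$
Take $\gamma=(\beta^2d/(\kappa T))^{1/3}$. If $\gamma\ge1$, the claimed bound exceeds $T$ and the blueprint satisfies it. Otherwise $\sqrt{dT\Gamma}=\gamma T$, so $R_T(x)\le4\sqrt{2dT}+5\gamma T$. This proves Theorem 3. ∎

### A.4 Ranked Hands

**Proof of Theorem 2.** At each $H$, number the hands $1,\dots,K$ in increasing order. Write $P(t)>0$ for the prior of hand $t$, and set
$$r_x(H)=\frac{\omega_x(H,t)}{P(t)},\qquad f_x(H,0)=\frac{V^0_x(H,t)}{P(t)},\qquad f_x(H,t)=\frac{V_x(H,t)}{P(t)}.$$
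By independence, the first two do not depend on $t$. All hands have the same available continuations, so ranking gives
$$0\le f_x(H,0)\le f_x(H,1)\le\dots\le f_x(H,K)\le r_x(H).$$

*Domain.* Let $\mathcal K$ now be the polytope of nonnegative vectors $u(H,j)$, $0\le j\le K$, that have a witness $x\in\mathcal S$ with
$$f_x(H,t)\le\sum_{j=0}^tu(H,j)\le r_x(H)\qquad(0\le t\le K).$$
Delete coordinates that vanish on all of $\mathcal K$. By convexity, a strictly positive point remains. Define
$$C(H,t)=\sum_{j=1}^tu(H,j),\qquad b(H,t)=P(t)\,u(H,0),\qquad D(H,t)=P(t)\,C(H,t).$$
Then $b\ge V_x^0$ and $b+D\ge V_x$. For any comparator $x$, taking $u(H,0)=f_x(H,0)$ and the successive increments of $f_x(H,\cdot)$ gives $b+D=V_x$.

*Regularizer.* Let $x^\circ$ maximize $\sum_H\log r_x(H)$ on $\mathcal S$, summing over safely reachable histories. Use the entropy case of Lemma 2 with $\alpha(H,j)=r_{x^\circ}(H)$.

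As in (4), $W:=\sum_ku_k/\alpha_k\le h$. Hence $\Psi\le h\log h$. Jensen's inequality gives
$$\Psi\ge W\log\frac{W}{h(K+1)}\ge-\frac he-h\log(K+1).$$
The range of $\Psi$ is therefore at most $h\log(2h(K+1))$.

*Estimates.* Play a witness $x_n$ of $u_n$, and form $\zeta_n$ from the baselines $b_n$. On reaching $H$, set $\hat e_n(H,0)=1/r_{x_n}(H)$. If hand $t$ is shown with $\zeta_n>0$, also set $\hat e_n(H,j)=\zeta_n/C_n(H,t)$ for $1\le j\le t$. All other entries are zero.

If $C_n(H,t)=0$, then $D(H,t)$ vanishes on all of $\mathcal K$ and that hand receives no credit. We read its terms as zero. Equations (6)–(8) now hold with $\gamma=\delta=0$.

*Second moments.* Put $Y(H)=\sum_tP(t)\,y(H,t)$. Using $u_n(H,0)\le r_{x_n}(H)$ and (2),
$$\mathbb E\sum_ju_n(H,j)\,\hat e_n(H,j)^2\le Y(H)+\sum_t\frac{y(H,t)\langle\zeta_n\rangle_{(H,t)}}{C_n(H,t)}\le2Y(H).$$
Thus $\mathbb ES_n\le\sum_Hr_{x^\circ}(H)Y(H)=1$ by (1). Lemma 2 gives
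$$R_T(x)\le h\log(2h(K+1))/\eta+\eta T,$$
and optimizing $\eta$ completes the proof. ∎

### A.5 Lower Bounds

**The game.** Fix $\beta\in(0,1/4]$ and $\kappa\in[0,1]$. The agent has no cards. With probability $1/2$ the opponent receives a hand $\star$. Otherwise it receives a uniform *ordinary* hand $(j,s)\in\{1,\dots,m\}\times\{\pm1\}$.

The opponent publicly passes or enters, and the cut follows. Hence $d=2(2m+1)+2=4m+4$. After an entry, the agent chooses *look*, *wait*, or a wager $a\in\{\pm1\}^m$. After a wager, the opponent folds or claims. An ordinary hand *beats* $a$ if $s\ne a_j$. The losses are:

| Hand | Pass | Look | Wait | Wager $a$ |
|---|---|---|---|---|
| $(j,s)$ | $1/2$ | $1/2$ | $1/2$ | $\beta$ if it claims and beats $a$; otherwise $0$ |
| $\star$ | $3/4$ | $1-\kappa/4$ | $3/4-\kappa/4$ | $3/4$ |

The blueprint waits. Its worst-case loss is $5/8$, which the opponent can secure by passing.

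Suppose a plan looks with probability $p$ and waits with probability $w$. Ordinary hands never gain by entering, while $\star$ earns $3/4+(p-\kappa(p+w))/4$ by entering. At $\rho=0$, the plan is therefore safe exactly when
$$p\le\kappa(p+w).\tag{9}$$

**The ranges.** Draw $\xi$ uniformly from $\{\pm1\}^m$ and fix $\varepsilon\in(0,1]$. The opponent passes with $\star$ and enters with $(j,s)$ with probability $(1+\varepsilon s\xi_j)/2$. For every $\xi$, it enters with total probability $1/4$. Given entry, its hand has law $(1+\varepsilon s\xi_j)/(2m)$ and beats $a$ with probability
$$\tfrac12(1-\varepsilon r_a),\qquad r_a=a\cdot\xi/m.$$
The comparator always wagers $\xi$. It is safe, and its depth-limited loss given entry is $\beta(1-\varepsilon)/2$.

We may assume that the learner draws its action at the start of each hand, whether or not the opponent enters. Call a wager a *hit* if $r_a>1/2$ and a *miss* otherwise. By Hoeffding's inequality, a draw independent of $\xi$ is a hit with probability at most $e^{-m/8}$. It suffices to bound regret on average over $\xi$.

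**Proof of Theorem 4(i).** Take $\beta=1/4$ and $\ell^0=0$, and show every hand after play. The game is poker-like with an independent deal. Let the opponent claim exactly when it beats the wager, and put $\varepsilon=\sqrt{m/(32T)}$.

Hits have nonnegative regret. Every other draw has regret at least $\beta\varepsilon/16=\varepsilon/64$.

Let $\mathbb P_0$ be the law with $\varepsilon=0$, under which the transcript is independent of $\xi$. Each hand contributes a likelihood factor $1$ or $1\pm\varepsilon s\xi_j$, whose conditional second moment under $\mathbb P_0$ is at most $1+\varepsilon^2$. The likelihood ratio $\Lambda$ thus satisfies $\mathbb E_0\Lambda^2\le e^{m/32}$.

By Cauchy–Schwarz, any given draw is a hit with probability at most $(e^{m/32}e^{-m/8})^{1/2}\le1/2$. Average regret is at least $T\varepsilon/128\ge2^{-10}\sqrt{mT}$. ∎

**Proof of Theorem 4(ii).**

*Protocol.* After a claim, deal a public card that is red exactly when an ordinary hand beats the wager. The first row of the table is then a function of the public history. Take this function as $\ell^0$ for all hands. Show the hand after a look, and whenever it is $\star$. The game is poker-like and satisfies (A2).

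The pass history is not open. At the entry history, dead values are at most $(p+w)/2+\beta$ and live values are at least $(p+w)/2$. Every premium is thus at most $\beta$. By (9), look as probe and wait as filler attain $\kappa$.

*Continuation.* The opponent claims only with hands that beat the wager. Against a hit, it claims with all of them. Against a miss, it claims with each such hand with probability
$$\frac{1-\varepsilon/2}{1-\varepsilon r_a}\le1.$$
Given entry, every miss therefore meets a successful claim with probability $(1-\varepsilon/2)/2$, and a fold otherwise. This law does not depend on $\xi$.

A hit has nonnegative regret, and a miss has regret $\beta\varepsilon/16$. A look or wait has regret at least $1/16$. Let $N$ count the looks drawn, let $N'$ count looks and waits together, and let $\bar R$ be average regret. With (9), we obtain
$$\bar R\ge\frac{\beta\varepsilon T}{16}\,\mathbb P(\text{no hit}),\qquad \bar R\ge\frac{\mathbb EN'}{16},\qquad \mathbb EN\le\kappa\,\mathbb EN'.\tag{10}$$

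*Change of measure.* Put $k=m/(32\varepsilon^2)$. Let $F$ be the event that a hit is drawn after at most $k$ looks. Define $\mathbb P_0$ by answering every wager with the law of a miss, and by showing a uniform ordinary hand at each look that follows an entry. Under $\mathbb P_0$ the transcript is independent of $\xi$, so $\mathbb P_0(F)\le Te^{-m/8}$.

Stop when the learner draws its first hit or its $(\lfloor k\rfloor+1)$-th look, before that hand is played. If neither occurs, stop after hand $T$. The event $F$ is determined by $\xi$ and the stopped transcript.

Up to this time, the two laws differ only in the hands shown by looks. The likelihood ratio $\Lambda$ is thus a product of at most $k$ factors $1+\varepsilon s\xi_j$. Each has conditional second moment $1+\varepsilon^2$ under $\mathbb P_0$, so $\mathbb E_0\Lambda^2\le e^{m/32}$. For $T\le e^{m/32}$, Cauchy–Schwarz gives
$$\mathbb P(F)\le\big(e^{m/32}\,Te^{-m/8}\big)^{1/2}\le e^{-m/32}<\tfrac12.$$

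*Conclusion.* Either $\mathbb P(\text{no hit})\ge1/4$ or $\mathbb P(N>k)\ge1/4$. The latter is impossible if $\kappa=0$. By (10),
$$\bar R\ge\min\Big\{\frac{\beta\varepsilon T}{64},\ \frac{m}{2048\,\kappa\varepsilon^2}\Big\}.$$
Choose $\varepsilon=\min\{1,(m/(\kappa\beta T))^{1/3}\}$. Then $m/(\kappa\varepsilon^2)\ge\beta\varepsilon T$, and
$$\bar R\ge2^{-11}\beta\varepsilon T=2^{-11}\min\big\{\beta T,\ (\beta^2mT^2/\kappa)^{1/3}\big\}.\qquad∎$$

**Proof of Corollary 3.** Take $\beta=1/4$ and $\kappa=0$, and omit the public card. Let $\ell^0$ be $0$ after wagers and $1/2$ elsewhere. The game is poker-like with an independent deal. Showing $\star$ and every successful claim gives (A2), so Corollary 1 applies.

If only public moves and losses are observed, the feedback is a function of the feedback in Theorem 4(ii). That theorem gives regret at least $2^{-11}\beta T=2^{-13}T$. ∎
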